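# The Minimax Limits of Averaging T-Learners for Heterogeneous Treatment Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** A T-learner estimates a conditional treatment effect by subtracting a fit to the controls from a fit to the treated units. We ask how accurate such estimators and their weighted averages can be, whatever the base learners. We assume overlap, a covariate density on $[0,1]^p$ that is bounded above and below but need not be smooth, a $\beta$-Hölder control regression, and an effect that is a sum of $\gamma$-Hölder functions of $r$ covariates, with $\gamma\ge\beta$. The best T-learner has worst-case $L_2$ error $n^{-\min\{\gamma/(2\gamma+r),\,\beta/p\}+o(1)}$. It attains the minimax exponent if and only if $\beta/p\ge\gamma/(2\gamma+r)$. Otherwise, neither infeasible optimal weights on $n^{o(1)}$ T-learners nor an exchange of $n^{\beta(2+r/\gamma)/p}$ bits between the arms improves the exponent. For $\beta\le1$ and $\gamma\ge r/2$, we find the exact exponent for every polynomial number of candidates and of exchanged bits.

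## 1. INTRODUCTION

The simplest estimator of a conditional average treatment effect (CATE) fits the two treatment arms separately and takes the difference. This T-learner needs no propensity model, and it can be computed when the treated and control records belong to different institutions. Its known weakness is that two fits tuned for prediction pass their errors to the difference, even when the effect is simple. This observation motivates the two-stage methods of Künzel et al. (2019), Nie and Wager (2021), and Kennedy (2023).

Another response is to choose among candidates, or combine them, by a criterion aimed at the effect (Rolling and Yang, 2014; Rolling, Yang, and Velez, 2019; Zhao et al., 2024; Lan and Syrgkanis, 2024). Li et al. (2026) average additive spline T-learners, with weights chosen by cross-validation on matched outcomes. Under Lipschitz outcome regressions and further conditions, their weights are asymptotically as good as the infeasible best ones. One of these conditions requires the best mean squared approximation error to dominate $n^{-2/p}$, the squared matching bias.

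Such a guarantee is relative to the candidates, and it leaves open whether the best weighted T-learner is itself a good estimator. In this article, we answer that question in the minimax sense. We allow arbitrary base learners and arbitrary weights. We also let the arms exchange a limited number of bits before they produce their fits, which covers coordinated tuning and the sharing of summary statistics.

There are three findings. First, a suitable T-learner attains the minimax exponent when the control regression is smooth enough. Below an explicit threshold, every T-learner is polynomially suboptimal. Second, the loss persists under averaging with infeasible weights, unless the number of candidates grows polynomially. For Lipschitz regressions and an additive effect, the barrier in squared error is $n^{-2/p}$. Thus the quantity that enters Li et al. (2026) through matching is also a limit of the candidates, which no weight criterion can remove. Third, exchanging information does not improve the exponent until the exchange reaches an explicit polynomial size. For $\beta\le1$ and $n^{o(1)}$ candidates, the minimax exponent below the threshold requires $n^{1-o(1)}$ bits, essentially the size of the data.

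Minimax theory with pooled data has been developed by Gao and Han (2020), Kennedy et al. (2024), Hou and Li (2026), and Liu and Neykov (2026). In particular, Gao and Han obtain our pooled exponent for $r=p$ and $\gamma\le1$, and we use their idea of discarding poor matches. These rates concern unrestricted estimators. We know of no earlier result that separates the class of all T-learners from them. In distributed nonparametric regression (Zhu and Lafferty, 2018; Szabó and van Zanten, 2020), each site's data are informative about the target. In our hardest cases, the information lies only in the dependence between the sites, as in two-party distribution testing (Andoni, Malkin, and Nosatzki, 2019).

Our proofs draw on several existing ideas. Moment matching for an unknown design is used by Zeng et al. (2024) and Aronow and Lopatto (2026). Lemma 1 follows the approach of Hadar et al. (2019) and is a general-alphabet version of a bound of Liu (2023) for biased Bernoulli pairs. The direct-sum inequality for information cost is due to Barak et al. (2013). A further difficulty here is that a continuous baseline cannot mask the effect everywhere while being independent across cells. We handle it with overlapping layers and a stopping argument.

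Section 2 describes the model and the class of estimators. Section 3 constructs the estimators, Section 4 states the results, and Section 5 concludes. All proofs are in the Appendix.

## 2. MODEL FRAMEWORK

We observe independent copies $(U_i,T_i,Y_i)$, $i=1,\ldots,n$, of $(U,T,Y)\in[0,1]^p\times\{0,1\}\times\mathbb R$. Put $\mu_t(u)=\mathrm E(Y\mid U=u,T=t)$. Under unconfounded assignment, the CATE is $\Delta=\mu_1-\mu_0$.

We call a function $\beta$-Hölder if its derivatives of order at most $\lceil\beta\rceil-1$ are bounded by one, and those of the highest order are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant one. Fix $1\le r\le p$, $0<\beta\le\gamma$, and $0<\eta<1/2$.

**Condition 1.** The density of $U$ takes values in $[\eta,1/\eta]$, and $\eta\le \mathrm P(T=1\mid U)\le1-\eta$.

**Condition 2.** The function $\mu_0$ is $\beta$-Hölder, and $\mathrm{Var}(Y\mid U,T)\le1$.

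**Condition 3.** $\Delta(u)=\sum_{|S|=r}\Delta_S(u_S)$, where $S\subset\{1,\ldots,p\}$ and each $\Delta_S$ is $\gamma$-Hölder.

Condition 1 imposes no smoothness on the density or the propensity score. Condition 3 gives an additive effect when $r=1$ and a general smooth effect when $r=p$. Let $\mathcal P$ be the class of laws satisfying the three conditions.

**Notation.** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2([0,1]^p)$. Total variation, Kullback–Leibler divergence, entropy, and mutual information are $\mathrm{TV}$, $\mathrm{KL}$, $\mathrm H$, and $\mathrm I$. Positive constants $c,C$ do not depend on $n$ and may change between lines.

### 2.1. Averaging Estimators

One site holds the controls and another holds the treated units. A *$(B,K)$-estimator* has three steps.

1. The sites exchange at most $B$ bits, in any number of rounds, using public and private randomness. The bits already sent and the public randomness determine who speaks next. We call this a *protocol* and denote its transcript by $\Pi$.
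2. Site $t$ uses its own data, its randomness, and $\Pi$ to produce functions $\hat\mu_{t,1},\ldots,\hat\mu_{t,K}$, each of norm at most $n$.
3. A weight vector $\omega$ in the unit simplex $\mathcal W$ is chosen with unrestricted access to the pooled data and the fits. The estimate is
$$\hat\Delta(\omega)=\sum_{k=1}^K\omega_k(\hat\mu_{1,k}-\hat\mu_{0,k}).$$

A T-learner is a $(0,1)$-estimator. The method of Li et al. (2026) has the $(0,K)$ form when its candidates are tuned within arms and obey the norm bound.

Define
$$R_n(B,K)=\inf\sup_{P\in\mathcal P}\mathrm E\min\{1,\|\hat\Delta(\omega)-\Delta\|\},$$
where the infimum is over $(B,K)$-estimators. Let $R_n^{\rm or}(B,K)\le R_n(B,K)$ be the same quantity when $\omega$ is the infeasible minimizer of $\|\hat\Delta(\omega)-\Delta\|$ over $\mathcal W$. Let $R_n^*$ be the minimax risk over all estimators that use the pooled data.

## 3. ESTIMATION METHODS

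Our estimators use two ingredients.

The first is a space $V_H$, where $1/H$ is an integer. It is spanned by the functions that depend on $r$ coordinates and are piecewise polynomials of degree at most $\lceil\gamma\rceil-1$ on the grid of side $H$. Its dimension is of order $H^{-r}$, and it approximates $\Delta$ uniformly within $CH^\gamma$. Moreover,
$$\|v\|_\infty^2\le CH^{-r}\|v\|^2,\qquad v\in V_H. \tag{1}$$
Indeed, the orthogonal ANOVA components of $v$ are piecewise polynomials in at most $r$ coordinates, and each satisfies (1).

The second is local interpolation. Let $M=\binom{\lceil\beta\rceil-1+p}{p}$, so that $M=1$ when $\beta\le1$. Fix $M$ disjoint small subcubes of $[0,1]^p$ around a unisolvent set for polynomials of degree at most $\lceil\beta\rceil-1$. If they are small enough, any choice of one point from each has uniformly bounded Lagrange polynomials. Rescale these subcubes into every cell of a grid of side $h$. Interpolating one outcome from each subcube reproduces a $\beta$-Hölder regression on the cell, with bias $O(h^\beta)$ and bounded variance.

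### 3.1. A T-Learner with a Common Projection

Take $h\asymp(C\log n/n)^{1/p}$ with $C$ large. In every cell, site $t$ averages $\lceil cnh^p\rceil$ interpolants built from disjoint sets of its units. Call the result $\tilde\mu_t$. The site reports the orthogonal projection $\hat\mu_t$ of $\tilde\mu_t$ onto $V_H$. It reports zero if it has too few units in some subcube or if the norm exceeds $n$.

Both sites project under Lebesgue measure, so the baseline cancels from the difference. Ordinary least squares would project under two different covariate distributions.

### 3.2. Partial Matching

Given $\alpha>\beta/p$, put
$$\delta=n^{-\alpha},\qquad h\asymp\delta^{1/\beta},\qquad H\asymp\delta^{1/\gamma},\qquad \lambda=nh^p,\qquad q=\frac{1}{\lambda\delta^2H^r}. \tag{2}$$
Each site takes a random subsample whose size is Poisson with mean $\eta n/2$.

The control site finds the cells in which every subcube contains one of its units. It retains each such cell independently with probability $q/(n\lambda^{M-1})$. For each retained cell, it sends the index and the coefficients of an interpolant in rescaled coordinates, rounded to precision $1/n$.

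In each received cell that contains treated units, the treated site picks one at random and subtracts the interpolant from its outcome. It regresses these differences on $V_H$ by least squares. It then projects the fit onto the centered $L_2$ ball of radius $C_0=\binom pr$, which contains $\Delta$. It reports the result $\hat v$, and the control site reports zero.

### 3.3. Matching through the Weights

Let $v_1,\ldots,v_D$ be an orthonormal basis of $V_H$. The convex hull of the $2D+1$ fixed candidates $0$ and $\pm C_0\sqrt D\,v_i$ contains $\hat v$. With this many candidates, weights chosen from the pooled data reproduce $\hat v$ without any exchange in the first step.

## 4. ASYMPTOTIC PROPERTIES

Throughout, $\log(1+B_n)/\log n\to b$ and $\log K_n/\log n\to\kappa$, with $b,\kappa\in[0,\infty)$. Define
$$s=2+\frac p\beta+\frac r\gamma,\qquad a_0=\frac{\gamma}{2\gamma+r},\qquad a_1=\frac{M+1}{2+Mp/\beta+r/\gamma},\qquad \bar a=\min\{a_0,a_1\},$$
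and
$$a(b,\kappa)=\max\Big\{\frac\beta p,\ \frac{1+b}{s},\ \frac{\kappa\gamma}{r}\Big\}. \tag{3}$$
Here $a_0$ is the exponent that is available when $\mu_0$ is known. The number $a_1$ lies between $\beta/p$ and $a_0$, strictly so when they differ. It equals $2/s$ when $\beta\le1$. The three terms in (3) correspond to the three methods of Section 3.

### 4.1. Attainable Rates

**THEOREM 1.** *Under Conditions 1–3,*
$$R_n(0,1)\le C\{n^{-a_0}+(\log n/n)^{\beta/p}\}.$$
*Moreover, $R_n(B_n,K_n)\le n^{-\min\{a(b,\kappa),\bar a\}+o(1)}$ and $R_n^*\le n^{-\bar a+o(1)}$.*

### 4.2. Lower Bounds

We need two facts about protocols. Let $X$ and $Z$ be the inputs of the two sites, and fix the public randomness. Every transcript, and every prefix of one, satisfies
$$\mathrm P(\pi\mid X=x,Z=z)=\varphi_\pi(x)\psi_\pi(z), \tag{4}$$
where each factor is the probability that one site sends its own bits of $\pi$. The *information cost* under an input law $P$ is
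$$\mathrm{IC}_P=\mathrm I(\Pi;X\mid Z)+\mathrm I(\Pi;Z\mid X).$$
The *capacity* of a protocol is the supremum of $\mathrm I(\Pi;X,Z)$ over all input laws. The information cost is at most twice the capacity.

**LEMMA 1.** *Let the pairs $(X_c,Z_c)$, $c=1,\ldots,N$, be independent under $P$, and let $Q=P_X\otimes P_Z$. Suppose that, for every $c$,*
$$\Big|\frac{dP_c}{dQ_c}(x,z)-1\Big|\le\delta\, w_{0c}(x)w_{1c}(z),$$
*where $w_{0c}$ and $w_{1c}$ take values in $[0,1]$ and have means at most $\lambda\le1$. If $\delta$ is below an absolute constant, then every protocol satisfies*
$$\max\{\mathrm{KL}(P_{X\Pi}\|Q_{X\Pi}),\ \mathrm{KL}(P_{Z\Pi}\|Q_{Z\Pi})\}\le C\lambda\delta^2\,\mathrm{IC}_P .$$

Roughly, the sites spend $1/\lambda$ bits to find a matched pair, and each pair yields information of order $\delta^2$.

**LEMMA 2.** *Let $P_+$ and $P_-$ be input laws, and let $Q$ be a product law. Suppose that, for both signs and every protocol of capacity at most $L$, the laws of $(X,\Pi)$ under $P_\pm$ and $Q$ are within $\varepsilon$ in total variation, and likewise for $(Z,\Pi)$. Then every protocol of at most $B$ bits satisfies*
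$$\mathrm{TV}(P_{+,\Pi},P_{-,\Pi})\le C\Big\{\varepsilon+\frac{\mathrm{IC}_{P_+}+\mathrm{IC}_{P_-}+\log(B+2)}{L}\Big\}.$$

These lemmas lead to the main lower bound.

**THEOREM 2.** *Assume Conditions 1–3.*

*(i) If $\kappa=0$ or $\gamma\ge r/2$, then $R_n^{\rm or}(B_n,K_n)\ge n^{-a(b,\kappa)-o(1)}$.*

*(ii) We have $R_n^*\ge cn^{-a_0}$. If $\beta/p<a_0$, then also $R_n^*\ge n^{-2/s-o(1)}$.*

Part (i) holds for every $\beta>0$ and allows the weights to depend on the true effect. The laws used in its proof have binary outcomes.

### 4.3. Exact Exponents

Combining Theorems 1 and 2 gives the following result.

**THEOREM 3.** *Assume Conditions 1–3.*

*(i) For every $\beta>0$,*
$$R_n(0,1)=n^{-\min\{a_0,\beta/p\}+o(1)}.$$
*If $\beta/p\ge a_0$, then $R_n(0,1)/R_n^*=n^{o(1)}$, and the ratio is bounded when the inequality is strict. If $\beta/p<a_0$, the ratio grows at least as a positive power of $n$.*

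*(ii) Let $\beta/p<a_0$, and let $\kappa=0$ or $\gamma\ge r/2$. Then $(B_n,K_n)$-estimators can improve on the exponent $\beta/p$ if and only if*
$$b>\frac\beta p\Big(2+\frac r\gamma\Big)\qquad\text{or}\qquad\kappa>\frac{\beta r}{p\gamma}.$$
*Whenever $a(b,\kappa)\le a_1$, both $R_n(B_n,K_n)$ and $R_n^{\rm or}(B_n,K_n)$ equal $n^{-a(b,\kappa)+o(1)}$.*

*(iii) Let $\beta\le1$, and let $\kappa=0$ or $\gamma\ge r/2$. Then $R_n^*=n^{-\min\{a_0,2/s\}+o(1)}$, and*
$$-\frac{\log R_n(B_n,K_n)}{\log n}\to\min\Big\{a_0,\ \frac2s,\ \max\Big(\frac\beta p,\frac{1+b}{s},\frac{\kappa\gamma}r\Big)\Big\}.$$

When $\beta/p<a_0$, part (iii) shows that the pooled exponent is reached only if $b\ge1$ or $\kappa\ge 2r/(\gamma s)$. The second possibility requires about as many candidates as there are coefficients in the fitted effect. The two resources enter (3) through a maximum, so moderate amounts of both do no better than the more useful one alone.

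**Remark 1.** Take Lipschitz regressions and an additive effect, so that $\beta=r=1$, and let $p>2+1/\gamma$. Every average of at most $n^{1/(p\gamma)}$ T-learners has worst-case mean integrated squared error at least $n^{-2/p-o(1)}$, even with infeasible weights. Partial matching attains an $L_2$ risk whose square is $n^{-4/(p+2+1/\gamma)+o(1)}$. For $p=6$ and $\gamma=2$, the $L_2$ exponents are $1/6$ and $4/17$, and an exchange of $n^{5/12}$ bits leaves the former unchanged. This does not contradict the asymptotic optimality in Li et al. (2026). It shows that the infeasible best average can itself be far from minimax.

## 5. CONCLUSION

Under a design that need not be smooth, separate fitting of the arms costs nothing in exponent above the threshold $\beta/p=\gamma/(2\gamma+r)$ and costs a power of $n$ below it. For $\beta\le1$ and $\gamma\ge r/2$, we have determined how much of this loss averaging and communication can recover.

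The results are worst-case statements, they treat the smoothness as known, and they do not identify the $n^{o(1)}$ factors. Below the threshold, the exact exponent remains open when $\beta>1$ and $a(b,\kappa)>a_1$, and when $\kappa>0$ and $\gamma<r/2$. Arms of very different sizes would also require a separate analysis.

## APPENDIX: PROOFS

### A.1. Proof of Theorem 1

*The T-learner.* By Chernoff's inequality and a union bound, every subcube contains enough units from each arm with probability $1-O(1/n)$. Condition on such a design. Since $\gamma\ge\beta$, both regressions are $\beta$-Hölder up to a constant factor. Hence $\tilde\mu_t=\mu_t+O(h^\beta)+\zeta_t$. Here $\zeta_t$ is centered, is independent across cells, and has pointwise variance at most $C/(nh^p)$. For any $v$ of norm one, the Cauchy–Schwarz inequality within cells gives
$$\mathrm{Var}\langle v,\zeta_t\rangle\le\sum_{\text{cells }c}\int_c v^2\cdot\mathrm E\int_c\zeta_t^2\le C/n .$$
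The projection of $\zeta_t$ therefore has mean squared norm at most $CH^{-r}/n$. By linearity of the projection, the risk is at most $C\{H^\gamma+h^\beta+(nH^r)^{-1/2}+1/n\}$. Take $H\asymp n^{-1/(2\gamma+r)}$. The norm bound then fails with probability $O(n^{-2})$.

This proves the first claim. It also proves the others when $\beta/p\ge a_0$.

*Partial matching.* Let $\beta/p<\alpha<a_1$. In (2), $\lambda\to0$ and $q\asymp n^{\alpha s-1}$. The inequality $\alpha<a_1$ makes the retention probability less than one for large $n$.

Outside an event of exponentially small probability, the subsamples can be coupled with independent Poisson processes whose intensities are of order $n$. The cells are then independent. A cell is sent with probability of order $\lambda^Mq/(n\lambda^{M-1})=qh^p$. With probability $1-O(1/n)$, at most $Cq$ cells are sent and all outcomes are at most $n^2$ in absolute value. On this event $Cq\log n$ bits suffice. Otherwise the sites report zero.

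A cell yields a difference with probability of order $q\lambda h^p$. Its location has a density comparable to the uniform density on the cell. Given the locations, each difference is the value of $\Delta$, plus an error bounded by $C\delta$, plus independent centered noise of bounded variance.

In an orthonormal basis of $V_H$, the Gram matrix is a sum of independent positive semidefinite matrices. By (1), each has norm at most $\rho=CH^{-r}$. The mean of the sum has smallest eigenvalue at least $m=cq\lambda=cH^{-r}\delta^{-2}$. By the matrix Chernoff inequality (Tropp, 2012), the smallest eigenvalue of such a sum is below $m/2$ with probability at most $\dim(V_H)e^{-m/(8\rho)}$. This probability is $O(1/n)$.

Let $v^*\in V_H$ approximate $\Delta$ uniformly within $C\delta$. On the remaining event, the mean squared distance of the least squares fit from $v^*$ is at most
$$\frac{C}{q\lambda}\,(H^{-r}+q\lambda\delta^2)\le C\delta^2 .$$
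Thus the risk is $O(n^{-\alpha})$.

The protocol uses at most $B_n$ bits if $\alpha<(1+b)/s$. The method of Section 3.3 uses at most $K_n$ candidates if $\alpha<\kappa\gamma/r$, and their norms are $O(H^{-r/2})\le n$. Letting $\alpha$ increase to its largest permitted value proves the theorem. ∎

### A.2. Proof of Lemma 1

Put $\Gamma=\mathrm I(X;Z)-\mathrm I(X;Z\mid\Pi)$, computed under $P$. By (4), $X$ and $Z$ are independent given $\Pi$ under $Q$. The chain rule therefore gives
$$\Gamma=\mathrm{KL}(P_{X\Pi}\|Q_{X\Pi})+\mathrm{KL}(P_{Z\Pi}\|Q_{Z\Pi})-\mathrm{KL}(P_\Pi\|Q_\Pi)=\mathrm I(\Pi;X,Z)-\mathrm{IC}_P. \tag{5}$$
Each of the first two divergences is at least the third, so each is at most $\Gamma$. It suffices to show that $\Gamma\le C\lambda\delta^2\mathrm{IC}_P$.

*Step 1: $N=1$.* Under $Q$, let $\rho_0$ and $\rho_1$ be the densities of $X$ and $Z$ given $\Pi$, relative to their marginals. Integrating against these marginals, define
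$$y_t=\int w_t(\rho_t-1),\qquad d_t=\int w_t|\rho_t-1|,\qquad I_t=\int\rho_t\log\rho_t,\qquad I=I_0+I_1 .$$
Since $\int(\sqrt{\rho_t}-1)^2\le I_t$, the Cauchy–Schwarz inequality gives $d_t^2\le2I_t(d_t+2\lambda)$. Hence $d_t(d_t\wedge\lambda)\le6\lambda I_t$. Applying this to the larger of $d_0$ and $d_1$ gives
$$(d_0\wedge\lambda)d_1\le6\lambda I,\qquad d_0(d_1\wedge\lambda)\le6\lambda I. \tag{6}$$

Write $y^+$ and $y^-$ for positive and negative parts. Because $\int w_t(1-\rho_t)^+\le d_t\wedge\lambda$, we have
$$y_t^-\le d_t\wedge\lambda,\qquad d_t\le y_t^++2(d_t\wedge\lambda).$$
Conditional independence gives $\mathrm E_Q\,y_0y_1=\mathrm{Cov}_Q(w_0,w_1)=0$. By (6),
$$\mathrm E_Q\,y_0^+y_1^+\le \mathrm E_Q(y_0^-y_1^++y_0^+y_1^-)\le12\lambda\,\mathrm E_QI.$$
Also $d_0d_1\le y_0^+y_1^++2d_0(d_1\wedge\lambda)+2(d_0\wedge\lambda)d_1$. Thus $\mathrm E_Q\,d_0d_1\le36\lambda\,\mathrm E_QI$.

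Let $g=dP/dQ-1$, which integrates to zero in either argument. Then
$$\Big|\frac{dP_{X\Pi}}{dQ_{X\Pi}}-1\Big|=\Big|\int g(x,\cdot)(\rho_1-1)\Big|\le\delta w_0(x)d_1 .$$
Bound the divergence by the chi-squared divergence. Using $d_1\le2$ and Pinsker's inequality $d_1^2\le2I_1$, we get
$$\mathrm{KL}(P_{X\Pi}\|Q_{X\Pi})\le\delta^2\,\mathrm E_Q\{(\lambda+d_0)d_1^2\}\le74\lambda\delta^2\,\mathrm E_QI .$$
The same bound holds for $(Z,\Pi)$. Since $Q\le2P$,
$$\mathrm E_QI=\mathrm I_Q(\Pi;X,Z)\le \mathrm E_Q\,\mathrm{KL}(P_{\Pi|XZ}\|P_\Pi)\le2\,\mathrm I_P(\Pi;X,Z).$$
By (5), $\Gamma\le C\lambda\delta^2(\Gamma+\mathrm{IC}_P)$. For small $\delta$, this proves the claim when $N=1$.

*Step 2: general $N$.* Let $S_c=(X_{<c},Z_{>c})$, which is independent of $(X_c,Z_c)$. Given $S_c$, one site can generate $X_{>c}$ privately, and the other can generate $Z_{<c}$ privately. Thus $\Pi$ is the transcript of a protocol on $(X_c,Z_c)$, and Step 1 applies to it.

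By independence,
$$\mathrm I(\Pi;X_c\mid Z_c,S_c)\le\mathrm I(\Pi;X_c\mid Z,X_{<c}),\qquad \mathrm I(\Pi;Z_c\mid X_c,S_c)\le\mathrm I(\Pi;Z_c\mid X,Z_{>c}).$$
Summing gives the direct-sum inequality
$$\sum_c\{\mathrm I(\Pi;X_c\mid Z_c,S_c)+\mathrm I(\Pi;Z_c\mid X_c,S_c)\}\le\mathrm{IC}_P. \tag{7}$$
The chain rule also gives $\mathrm I(X;Z\mid\Pi)\ge\sum_c\mathrm I(X_c;Z_c\mid\Pi,S_c)$. Hence
$$\Gamma\le\sum_c\{\mathrm I(X_c;Z_c)-\mathrm I(X_c;Z_c\mid\Pi,S_c)\}.$$
Step 1 and (7) complete the proof. ∎

### A.3. Proof of Lemma 2

We may assume $L\ge8\log(B+2)$. Put $\theta=L/4$. Modify the protocol as follows. After sending a bit that produces the prefix $\pi$, the first site announces a stop if $\varphi_\pi(X)>e^\theta\mathrm E_Q\varphi_\pi$. The second site does the same with $\psi_\pi(Z)$. Let $\Pi'$ be the new transcript. It is determined by $\Pi$ and the time of the stop, so its information cost exceeds the original one by at most $2\log(B+1)$.

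We first bound the capacity. For any inputs, an unstopped transcript $\pi$ has probability at most $e^{2\theta}Q(\pi)$. A stopped transcript has probability at most $e^{2\theta}Q(\pi^-)$, where $\pi^-$ omits its last bit. In both bounds $Q$ refers to the original protocol. These bounds sum to at most $e^{2\theta}(2B+1)$. The capacity is therefore at most $2\theta+\log(2B+1)\le L$, and the hypothesis applies to $\Pi'$.

We next bound the probability of a stop under $P=P_\pm$. The factors in (4) for the new protocol are the old factors multiplied by indicators. Call the first one $\varphi'_\pi$. At $\pi=\Pi'$, define
$$\iota=\log\frac{\varphi'_\pi(X)}{\mathrm E_P\{\varphi'_\pi(X)\mid Z\}},\qquad F=\big\{\mathrm E_P\{\varphi'_\pi(X)\mid Z\}>2\,\mathrm E_Q\varphi'_\pi\big\}.$$
A stop by the first site implies $F$ or $\iota>\theta-\log2$.

We have $\mathrm E\iota=\mathrm I(\Pi';X\mid Z)$. Also $\mathrm Ee^{-\iota}\le1$, so $\mathrm E\iota^-\le1$. Markov's inequality gives
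$$P(\iota>\theta-\log 2)\le C\{\mathrm{IC}_P+\log(B+2)\}/L.$$
The event $F$ depends only on $(Z,\Pi')$. Let $\tilde P$ be the law with inputs $Q_X\otimes P_Z$. By the definition of $F$ and the hypothesis,
$$P(F)\ge2\tilde P(F)\ge2\{Q(F)-\varepsilon\}\ge2\{P(F)-2\varepsilon\}.$$
Hence $P(F)\le4\varepsilon$.

The same bounds hold for the second site. The laws of $\Pi'$ under $P_+$ and $P_-$ are within $2\varepsilon$, and $\Pi'$ determines $\Pi$ when there is no stop. The lemma follows. ∎

### A.4. The Least Favorable Laws

Fix $\alpha>\beta/p$, and set
$$\delta=n^{-\alpha},\qquad h=\delta^{1/\beta},\qquad H=1/\lfloor\delta^{-1/\gamma}\rfloor,\qquad D=H^{-r},\qquad\lambda=nh^p .$$
Then $h\le H$, and $\lambda$ decreases polynomially. Fix an integer $J$ with $n\lambda^J\to0$, and a small constant $c_1>0$. Let $\nu$ be the uniform law of $(v,m)$ on $[1-c_1,1+c_1]\times[-1,1]$.

**LEMMA A.1.** *There are $\tau\in(0,1)$ and laws $\nu_+,\nu_-$ on this rectangle such that, for $\sigma=\pm1$, $1\le i\le J$, and $0\le l\le J$,*
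$$\mathrm E_{\nu_\sigma}v^im^l=\mathrm E_\nu v^im^l,\qquad \mathrm E_{\nu_\sigma}(m+\sigma\tau)^l=\mathrm E_\nu m^l .$$

*Proof.* The second set of equations is equivalent to $\mathrm E_{\nu_\sigma}m^l=\mathrm E_\nu(m-\sigma\tau)^l$ for $0\le l\le J$. We are therefore prescribing the moments $v^im^l$, $0\le i,l\le J$, within $O(\tau)$ of their values under $\nu$, with total mass one. These monomials have a nonsingular Gram matrix under $\nu$. The equations thus have a solution $d\nu_\sigma/d\nu=1+f_\sigma$, where $f_\sigma$ is a polynomial and $\|f_\sigma\|_\infty=O(\tau)$. This density is positive for small $\tau$. ∎

Partition the first $r$ coordinates into cubes of side $H$. This divides $[0,1]^p$ into $D$ *regions*. For region $j$, let $G_j$ be $c_2\delta$ times a rescaled copy of a fixed smooth bump in these $r$ coordinates, supported in the interior of its cube. Then $\|G_j\|^2\asymp\delta^2/D$.

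Let $\chi\ge0$ be smooth and supported in $(-1,1)^p$, with $\sum_{z\in\mathbb Z^p}\chi(\cdot-z)=1$. The *cells* of a region are its nontrivial intersections with the cubes $h(z+[-1,1)^p)$. Grouping $z$ by parity gives $2^p$ *layers*, each of which partitions the region. A region has $N\le CH^rh^{-p}$ cells.

Attach an independent hidden triple $(v_z,m_{0z},m_{1z})$ to each cell of each region. On region $j$, define
$$\mu_t(u)=G_j(u)\sum_z\chi(u/h-z)\,m_{tz},\qquad f_0(u)=\prod_{z:\,u\in\text{cell }z}v_z .$$
Given signs $\sigma\in\{-1,1\}^D$, the triples of region $j$ have $(v,m_0)\sim\nu_{\sigma_j}$ and $m_1=m_0+\sigma_j\tau$. We call these triples *real*. They give
$$\Delta=\tau\sum_j\sigma_jG_j .$$

Let $T$ be a fair coin. Let $U$ be uniform given $T=1$, and have density proportional to $f_0$ given $T=0$. Let $Y\in\{-1,1\}$ have mean $\mu_T(U)$. The derivatives of order $i$ are $O(c_2\delta h^{-i})$ for $\mu_0$ and $O(c_2\delta H^{-i})$ for $\Delta$. Hence this law belongs to $\mathcal P$ for every value of the hidden variables, provided $c_1$ and $c_2$ are small.

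We give the sites Poisson processes $X$ and $Z$, with intensities $2nf_0$ and $2n$, marked by these outcomes. They can draw $T_1,\ldots,T_n$ publicly and take their points in random order. This simulates the original experiment outside an event of exponentially small probability. It is therefore enough to work with the Poisson experiment.

Given $\sigma$, the restrictions $(X_j,Z_j)$ to the regions are independent. Fix a region, and let $P_\pm$ be their law for the two values of its sign. Let $Q$ be their law when all triples are *null*, meaning that $(v,m_0)\sim\nu$ and $m_1$ is independent and uniform on $[-1,1]$. Then $Q$ is a product law.

**LEMMA A.2.** *For both signs and every protocol of capacity at most $L$, the hypothesis of Lemma 2 holds with $\varepsilon=C(\delta\sqrt{\lambda L}+n\lambda^J)$. Moreover, $\mathrm{TV}(P_\pm,Q)\le C(\delta\lambda\sqrt N+n\lambda^J)$.*

*Proof.* Change the layers from real to null one at a time. By the triangle inequality, it suffices to treat one change. Condition on the triples of all other layers, whose law is the same before and after the change. The data in the cells of the changing layer are then independent.

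Consider one cell. As reference, take the Poisson laws obtained by setting its triple to $(1,0,0)$. Relative to them, a control configuration $x_1,\ldots,x_i$ and a treated configuration $z_1,\ldots,z_{i'}$ of marked points have likelihoods
$$\ell_0=e^{-\lambda_c(v-1)}v^i\prod_{l\le i}\{1+m_0\xi_0(x_l)\},\qquad \ell_1=\prod_{l\le i'}\{1+m_1\xi_1(z_l)\}.$$
Here $|\xi_t|\le C\delta$, the reference control count has mean $\lambda_c\le C\lambda$, and the treated count has mean at most $C\lambda$.

*Marginals.* Expand $e^{-\lambda_cv}$ in its power series. The terms of $\ell_0$ of degree at most $J$ in $v$ contain $m_0$ only together with a positive power of $v$. By Lemma A.1, they have the same mean for real and null triples. The other terms have total $L_1$ norm $O(\lambda^{J+1})$. Likewise, $\ell_1$ has the same mean in both cases when $i'\le J$.

Summing over cells, each site's marginal law changes by $O(N\lambda^{J+1})=O(n\lambda^J)$ in total variation. With null triples the sites are conditionally independent. It remains to compare the real joint law with the product of its own marginals.

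*Dependence.* Whenever a site has more than $J$ points in a cell, replace them by a single overflow symbol, which the protocol treats as an empty cell. An overflow occurs with probability $O(n\lambda^J)$, and this preprocessing does not increase capacity.

For the censored data, with means taken over the triple, $|\ell_0/\mathrm E\ell_0-1|$ is at most $C\lambda$ on the empty configuration and at most $C$ otherwise. The latter bound includes overflow, whose probability varies by a bounded factor with $v$. The quantity $|\ell_1/\mathrm E\ell_1-1|$ vanishes on the empty and overflow configurations and is at most $C\delta$ otherwise.

The density of the joint law relative to the product of its marginals is
$$1+\mathrm E\{(\ell_0/\mathrm E\ell_0-1)(\ell_1/\mathrm E\ell_1-1)\}.$$
Let $w_0$ equal $\lambda$ on the empty configuration and one otherwise, and let $w_1$ indicate a nonempty configuration. Then Lemma 1 applies, with $C\delta$ and $C\lambda$ in place of $\delta$ and $\lambda$. The information cost is at most $2L$ under every conditional law, so Pinsker's inequality gives the first claim.

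For the second claim, the divergence of the joint law from the product of its marginals is at most $C\delta^2\lambda^2$ per cell. Sum over cells and apply Pinsker's inequality. ∎

### A.5. Proof of Theorem 2

*Part (i).* Fix $\alpha>a(b,\kappa)$, and use the laws above with $\sigma$ uniform on $\{-1,1\}^D$. Write $B=B_n$ and $K=K_n$. The choice of $\alpha$ gives
$$K\log n=o(D),\qquad \lambda\delta^2B/D\le n^{1+b-\alpha s+o(1)}\to0,\qquad\lambda\delta^2K\log n\to0. \tag{8}$$
The last relation is immediate if $\kappa=0$. If $\gamma\ge r/2$, it follows from the first, because $D\le\delta^{-2}$.

Take any procedure and extend its protocol. Each site announces the numbers $\langle\hat\mu_{t,k},G_j\rangle/\|G_j\|^2$, for all $k$ and $j$, to precision $\tau/8$. These numbers are bounded by a power of $n$. The extended transcript $\Pi$ therefore has at most $B'=B+CKD\log n$ bits. All information quantities below are conditional on the public randomness.

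Let $S_j=(X_{<j},Z_{>j})$, now indexed by regions. The pair $(\sigma_{-j},S_j)$ is independent of $(\sigma_j,X_j,Z_j)$. Given this pair, $\Pi$ is the transcript of a protocol on $(X_j,Z_j)$, as in Step 2 of Section A.2. Apply (7) to the regions for each $\sigma$, and use $\mathrm{IC}\le2B'$. Averaged over $j$ and $(\sigma_{-j},S_j)$, the sum $\mathrm{IC}_{P_+}+\mathrm{IC}_{P_-}$ for this protocol is at most $4B'/D$.

By (8), we can choose $L$ such that
$$B'/D+\log n=o(L),\qquad\lambda\delta^2L\to0 .$$
Lemmas 2 and A.2 then show that the average total variation between the transcript laws for $\sigma_j=1$ and $\sigma_j=-1$ tends to zero. The conditional entropy of a fair sign is at least $(1-\mathrm{TV})\log2$. Therefore
$$\mathrm H(\sigma\mid\Pi)\ge\sum_j\mathrm H(\sigma_j\mid\Pi,\sigma_{-j},S_j)\ge(1-o(1))D\log2. \tag{9}$$

Now let $\omega$ be the infeasible best weight vector. Round it to precision $n^{-C}$, with $C$ large, and call the result $\tilde\omega$. Then $\mathrm H(\tilde\omega)\le CK\log n=o(D)$. From $(\Pi,\tilde\omega)$ we can compute $\langle\hat\Delta(\omega),G_j\rangle/\|G_j\|^2$ within $\tau/2$. Let $\hat\sigma_j$ be the sign of the computed number.

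By (9), $\mathrm H(\sigma\mid\hat\sigma)\ge(1-o(1))D\log2$. Fano's inequality in each coordinate and the concavity of binary entropy show that the expected fraction of wrong signs is at least $1/4$ for large $n$. Each wrong sign contributes at least $(\tau/2)^2\|G_j\|^2\ge c\delta^2/D$ to $\|\hat\Delta(\omega)-\Delta\|^2$. Hence
$$R_n^{\rm or}(B,K)\ge c\delta=cn^{-\alpha}.$$
Since $\alpha>a(b,\kappa)$ was arbitrary, part (i) follows.

*Part (ii).* Suppose $\beta/p<a_0$, so that $2/s>\beta/p$. Take $\alpha>2/s$. Then $\delta^2\lambda^2N\le Cn^{2-\alpha s}\to0$, and Lemma A.2 gives $\mathrm{TV}(P_+,P_-)\to0$ uniformly over regions. Since the regions are independent, any estimate of $\sigma_j$ from the pooled data errs with probability at least $1/2-o(1)$. As above, $R_n^*\ge cn^{-\alpha}$.

For the bound $cn^{-a_0}$, take a uniform design, a fair treatment assignment, $\mu_0=0$, and $\Delta=\sum_j\sigma_jG_j$, with outcomes in $\{-1,1\}$. Changing one sign gives a divergence of at most $Cn\delta^2/D$. This is small when $\delta=cn^{-a_0}$ with $c$ small, and the same sign argument applies. ∎
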